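# MATCHING BOUNDS ON THE FAILURE FRACTION OF COMPRESSED SENSING MATRICES, ERROR-CORRECTING CODES AND CENTRALLY SYMMETRIC POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Tanner gave finite-$N$ conditions under which an $n\times N$ Gaussian matrix lets $\ell_1$ minimization recover all but a fraction $\epsilon$ of the $k$-sparse sign patterns from noiseless data. We ask how far these conditions can be improved when any real matrix is allowed. For all $2\le k\le N/2$ and $0\le\epsilon\le1/2$, the least number of rows is, up to absolute constant factors,

$$k+\frac{kL_*}{\log\big(2+kL_*/\log(1/\epsilon)\big)},\qquad L_*=\min\{\log(N/k),\log(1/\epsilon)\}.$$

When the denominator tends to infinity and is $o(L_*)$, the constant lies between $2-o(1)$ and $4+o(1)$. It follows that, for large $k$, a failure fraction exponentially small in $n$ requires order $k\log(N/k)$ rows, whatever the matrix.

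We also prove a strong converse. If $n\le(3-\eta)k$ and $N/k$ exceeds a constant depending on $\eta>0$, then every matrix recovers only a fraction of the patterns that is exponentially small in $k$.

**Keywords.** $\ell_1$ minimization, compressed sensing, error exponents, centrally symmetric polytopes, face numbers

## 1. INTRODUCTION

Donoho and Tanner [9] use random sampling to solve existence problems in sampling theory, coding theory and geometry at specific triples $(k,n,N)$. Each of these has an extremal version, which asks what the best matrix achieves. We study the extremal versions for signals of arbitrary sign, that is, for the cross-polytope $C^N$.

**1.1. Matrices with a Prescribed Failure Fraction.** A *$k$-pattern* is a vector $s\in\{0,\pm1\}^N$ with exactly $k$ nonzeros. Write $\Sigma_k$ for the set of $k$-patterns. An $n\times N$ matrix $A$ *recovers* $s$ if every $x_0$ with sign vector $s$ is the unique solution of

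$$\min\|x\|_1\quad\text{subject to}\quad Ax=Ax_0. \tag{1.1}$$

Let $\Delta_k(A)$ be the fraction of $\Sigma_k$ that $A$ fails to recover. Let $n^*(k,N,\epsilon)$ be the least $n$ for which some real $n\times N$ matrix has $\Delta_k(A)\le\epsilon$.

The sampling theorem of [9] bounds $n^*$ by $2k\log(N/n)$ together with remainders. The tolerance $\epsilon$ enters only through those remainders. For the best matrix, $\epsilon$ enters the leading term. Assume $2\le k\le N/2$ and $0\le\epsilon\le1/2$, and put

$$L=\log\frac Nk,\qquad \lambda=\log\frac1\epsilon,\qquad L_*=\min(L,\lambda),\qquad \kappa=\frac{kL_*}{\lambda},\qquad b=\log(2+\kappa).$$

Logarithms are natural, and $\kappa=0$ when $\epsilon=0$. We prove that, with absolute implied constants,

$$n^*(k,N,\epsilon)\asymp k+kL_*/b. \tag{1.2}$$

Table 1 lists some cases.

| Failure fraction $\epsilon$ | Extra restriction | Order of $n^*$ |
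|---|---|---|
| $1/k\le\epsilon\le1/2$ | none | $k$ |
| $(k/N)^j$ | $1\le j\le k$ | $k+kL/\log(2+k/j)$ |
| $e^{-k}$ | $L\le k$ | $kL/\log(2+L)$ |
| $0$ | none | $kL$ |

TABLE 1. Rows necessary and sufficient when $2\le k\le N/2$. Here $L=\log(N/k)$.

**1.2. Redundancy of Almost-Perfect Codes.** Use $A$ as the checksum matrix of a real code, and decode by (1.1). The decoder corrects all errors with sign pattern $s$ exactly when $A$ recovers $s$. Thus $n^*$ is the least redundancy of an almost-perfect code with failure rate $\epsilon$, in the sense of [9, §3.2].

**1.3. Polytopes with Many Faces.** Let $a_1,\dots,a_N$ be the columns of $A$, and let $P=AC^N=\operatorname{conv}\{\pm a_i\}$. Distinct recovered $k$-patterns give distinct $(k-1)$-faces of $P$. If $P$ is simplicial with $2N$ vertices, all its proper $(k-1)$-faces arise in this way [6]. In that case

$$f_{k-1}(P)=(1-\Delta_k(A))\,2^k\binom Nk, \tag{1.3}$$

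so $\Delta_k(A)$ is the fractional face deficit.

**1.4. What Remains Open?** Our bounds do not determine the leading constants. In the range of Theorem 4.1(b) they differ by a factor of two. For fixed $\epsilon\in(0,1/2]$ and $k,N/k\to\infty$, they place $n^*/k$ between $3-o(1)$ and a large absolute constant.

The constants in our construction are too large to improve the numerical tables of [9]. We also make no claim of stability under noise, for which the factor $\log(N/k)$ is known to be necessary [5].

**1.5. The Paper.** Section 2 states three theorems, and Section 3 gives applications and compares them with earlier work. Section 4 derives (1.2). Sections 5–7 prove the three theorems, and Section 8 states the results we quote.

**1.6. Patterns and Certificates.** We write $S,S'$ for the supports of $s,s'$, $|\cdot|$ for the Euclidean norm of a vector, and $\mathcal E$ for expectation. We use three standard facts.

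- **(F1)** $A$ recovers $s$ if and only if $\ker A$ meets the cone $D_s=\{z:\langle s,z\rangle+\|z_{S^c}\|_1\le0\}$ only at $0$. In particular, recovering one $k$-pattern forces $\operatorname{rank}A\ge k$.
- **(F2)** By linear programming duality, a recovered pattern has a *certificate*. This is a vector $y$ with $\|A^Ty\|_\infty\le1$ and $\langle y,a_i\rangle=s_i$ for $i\in S$.
- **(F3)** If $k\le N'\le N$, some submatrix $A'$ with $N'$ columns has $\Delta_k(A')\le\Delta_k(A)$. Indeed, deleting columns outside $S$ preserves recovery, so a random submatrix works on average.

In proving lower bounds we may delete dependent rows and so assume that $\operatorname{rank}A=n$.

## 2. MAIN RESULTS

**2.1. Small Deficits Require Many Rows.** The first theorem applies to every matrix at finite $N$.

**Theorem 2.1** (Converse for Small Deficit). *Let $\ell,r,j$ be integers with $k=\ell+r\le N$ and $1\le j\le\min(\ell,r)$. Suppose that an $n\times N$ matrix $A$ satisfies*

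$$\Delta_k(A)\le\frac12\Big(\frac r{2eN}\Big)^j. \tag{2.1}$$

*Then, with an absolute constant $C_0$,*

$$(\ell-j+1)\log\frac N\ell-\ell\log2\ \le\ n\cdot\min\Big\{\log\Big(1+\frac\ell j\Big),\ \frac12\log\frac\ell j+C_0\Big\}. \tag{2.2}$$

The parameter $j$ counts how many entries of a typical pattern an adversary could choose without causing failure.

**2.2. A Matching Construction.** Random sampling attains the same order, provided that the columns are suitably correlated.

**Theorem 2.2** (Construction by Random Sampling). *For every $\eta>0$ there is $C_\eta$ such that, for all $2\le k\le N/2$ and $0\le\epsilon\le1/2$,*

$$n^*(k,N,\epsilon)\le\Big(4+\eta+\frac{C_\eta}b\Big)\frac{kL_*}b+C_\eta k. \tag{2.3}$$

The matrices have independent Gaussian rows, with a covariance built from a tree on the column indices.

**2.3. Fewer than Three Rows per Nonzero.** Theorem 2.1 is silent when $\epsilon$ is close to $1$. A different obstruction applies there.

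**Theorem 2.3** (Strong Converse). *For every $\eta\in(0,1)$ there are $Q$ and $c>0$ with the following property. If $N\ge Qk$ and $n\le(3-\eta)k$, then every $n\times N$ matrix $A$ satisfies*

$$1-\Delta_k(A)\le8e^{-ck}.$$

*One may take $Q=\lceil(2/\eta)^{C/\eta}\rceil$ with an absolute constant $C$.*

For nonnegative signals, $2k+1$ rows recover every $k$-sparse vector [7]. Unknown signs therefore raise the leading constant by at least one half as $N/k\to\infty$, even if only a fixed positive fraction of the patterns must be recovered.

## 3. COROLLARIES AND APPLICATIONS

The first two corollaries use Theorem 4.1, the precise form of (1.2).

**3.1. Exponential Bounds.** At a fixed relative distance below the Gaussian weak threshold, the bounds of [9] decay exponentially in $n$, apart from a polynomial factor.

**Q1:** Can another matrix achieve such decay with $o(k\log(N/k))$ rows?

*Corollary 3.1.* For every $a>0$ there is $K$ with the following property. If $K<k\le N/2$ and an $n\times N$ matrix has $\Delta_k(A)\le e^{-an}$, then $n\ge k\log(N/k)/K$.

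*Proof.* By (F1), $n\ge k$. Hence $\epsilon=e^{-an}\le1/2$ if $K$ is large. Theorem 4.1(a) gives

$$49n\ge kL_*/b=an\kappa/\log(2+\kappa),$$

so $\kappa\le K'$ for some $K'=K'(a)$. Since $\kappa=\min\{k,kL/(an)\}$, the assumption $k>K'$ forces $kL\le aK'n$. $\square$

**3.2. Error Exponents Above the Gaussian Threshold.** Let $k/n\to\rho$ and $n/N\to\delta$. For fixed $\rho$ and small $\delta$, this point lies above the Gaussian weak threshold $\rho_W(\delta;C)\sim1/(2\log(1/\delta))$ of [8].

**Q2:** How reliable is the best code at such a point?

*Corollary 3.2.* Fix $\eta\in(0,1)$. Let $0<\rho<\rho_0(\eta)$ and $0<\delta<\delta_0(\rho,\eta)$. Along any sequence with $n\to\infty$, $k/n\to\rho$ and $n/N\to\delta$, eventually

$$\exp\big(-n\,\delta^{(2-\eta)\rho}\big)\ <\ \min_{A\in\mathbb R^{n\times N}}\Delta_k(A)\ \le\ \exp\big(-n\,\delta^{(4+\eta)\rho}\big).$$

*Proof.* Take $\lambda=n\delta^{a\rho}$ with $a\in\{2-\eta,4+\eta\}$. As $n\to\infty$, we have $L_*=L\to\log(1/(\delta\rho))$ and $\kappa\to\rho\,\delta^{-a\rho}\log(1/(\delta\rho))$. Letting $\delta\to0$ afterwards gives

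$$b\to\infty,\qquad L/b\to1/(a\rho),\qquad kL/(bn)\to1/a.$$

For small $\rho$, Theorem 4.1(b) therefore applies with $\eta/2$ in place of $\eta$. It gives $n^*>n$ when $a=2-\eta$, and $n^*<n$ when $a=4+\eta$. $\square$

Thus the best error exponent stays positive, and it decays like a power of $\delta$.

**3.3. Face Numbers.**

**Q3:** Up to what dimension can a centrally symmetric polytope with many vertices keep a fixed fraction of the faces of $C^N$?

*Corollary 3.3.* Let $\eta,Q,c$ be as in Theorem 2.3. Let $P$ be a centrally symmetric simplicial $n$-polytope with $2N$ vertices. If $n/(3-\eta)\le k\le\min(n,N/Q)$, then

$$f_{k-1}(P)\le8e^{-ck}f_{k-1}(C^N).$$

This is immediate from (1.3). Without symmetry, cyclic polytopes keep every face up to $k=\lfloor n/2\rfloor$.

**3.4. Comparison with Earlier Work.** The case $\epsilon=0$ of (1.2) is due to Linial and Novik [13]; see also [11]. Theorem 2.1 adapts their packing argument, which descends from the volume method of Danzer and Grünbaum. The new step converts the failure fraction into a packing radius.

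For $\epsilon>0$, Barvinok and Novik [3] showed that the deficit is at least $2^{-n}-o(1)$ as $N\to\infty$. That yields a lower bound on $n$ of order $\lambda$, where (1.2) gives $k+k\lambda/\log(2+k)$.

In the other direction, Barvinok, Lee and Novik [2] obtained deficit $k^{-\alpha}$ in dimension $k^{1+o(1)}$, for fixed $\alpha$ and arbitrarily large $N$. Their constructions use tight clusters of vertices. Our tree repeats that idea at many scales. Novik [15] surveys these results. We analyze the construction by the Gaussian width method [12, 16, 18, 4].

The best earlier analogue of Theorem 2.3 known to us follows from the Upper Bound Theorem [14], and has $2$ in place of $3$. Our proof adds a normal vector to a boundary point before comparing volumes, a device used by Dudley [10] for approximating convex bodies.

## 4. THE SAMPLING THEOREM FOR ARBITRARY MATRICES

**Theorem 4.1** (Sampling Theorem). *Let $2\le k\le N/2$ and $0\le\epsilon\le1/2$.*

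*(a) With an absolute constant $C$,*

$$\tfrac1{49}\,(k+kL_*/b)\le n^*(k,N,\epsilon)\le C\,(k+kL_*/b).$$

*(b) For every $\eta>0$ there is $K$ such that $b\ge K$ and $L_*\ge Kb$ imply*

$$(2-\eta)\,kL_*/b\le n^*(k,N,\epsilon)\le(4+\eta)\,kL_*/b.$$

**Proof.** Both upper bounds follow from (2.3). We prove the lower bounds.

(a) By (F1), $n^*\ge k$. This suffices if $L_*<8$, since then $L_*/b<12$. Otherwise use (F3) to pass to $N'=\lfloor ke^{L_*/2}\rfloor$ columns, and take

$$\ell=\lfloor k/2\rfloor,\qquad r=k-\ell,\qquad j=\min\{\lfloor\lambda/L_*\rfloor,\lceil\ell/2\rceil\}.$$

Condition (2.1) holds because

$$\log2+j\log(2eN'/r)\le j\big(\log(8e)+L_*/2\big)\le jL_*\le\lambda.$$

The left side of (2.2) is at least $\ell L_*/4-\ell\log2\ge kL_*/24$. Also $\ell/j\le\max(2,\kappa)$, so $\log(1+\ell/j)\le2b$. Hence $n^*\ge kL_*/(48b)$, which together with $n^*\ge k$ proves (a).

(b) Consider any sequence along which $b\to\infty$ and $L_*\to\infty$. Then $k\ge\kappa\to\infty$. Fix a small $\beta>0$, and take

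$$N'=\lfloor ke^{(1-\beta)L_*}\rfloor,\qquad r=\lceil\beta k\rceil,\qquad\ell=k-r,\qquad j=\lfloor\lambda/L_*\rfloor=\lfloor k/\kappa\rfloor.$$

Then $1\le j=o(k)$ and $\ell/j\le2\kappa$. Eventually $\log2+j\log(2eN'/r)\le jL_*\le\lambda$, so (2.1) holds. The second bound in (2.2) gives

$$\big((1-\beta)^2-o(1)\big)kL_*\le n^*\big(b/2+O(1)\big).$$

Let $\beta\to0$. $\square$

## 5. ANALYSIS OF SMALL DEFICITS

We prove Theorem 2.1. Call $s\in\Sigma_\ell$ *robust* if $s+t$ has a certificate for every $j$-pattern $t$ supported outside $S$.

**Lemma 5.1.** *Under (2.1), at least half of the patterns in $\Sigma_\ell$ are robust.*

**Proof.** Generate a uniform $k$-pattern by drawing $s\in\Sigma_\ell$ uniformly and adding a uniform $r$-pattern supported outside $S$. Suppose that $s$ is not robust, and fix $t$ such that $s+t$ has no certificate. The added pattern extends $t$ with probability

$$2^{-j}\binom rj\Big/\binom{N-\ell}j\ \ge\ \Big(\frac r{2eN}\Big)^j.$$

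In that event the $k$-pattern has no certificate either, so by (F2) it is not recovered. Comparing with (2.1) proves the lemma. $\square$

**Proof of Theorem 2.1.** Call $s,s'\in\Sigma_\ell$ *near* if $|S'\setminus S|<j$. The fraction of $\Sigma_\ell$ near a given pattern is at most

$$\binom\ell{j-1}(\ell/N)^{\ell-j+1}\le2^{\ell-1}(\ell/N)^{\ell-j+1}.$$

By Lemma 5.1, greedy selection gives a family $\mathcal F$ of robust patterns, no two of them near, with

$$|\mathcal F|\ge2^{-\ell}(N/\ell)^{\ell-j+1}. \tag{5.1}$$

Let $s\ne s'$ belong to $\mathcal F$. Let $t$ equal $-s'$ on $j$ indices of $S'\setminus S$, and zero elsewhere. A certificate $y$ for $s+t$ satisfies

$$\langle y,As\rangle=\ell,\qquad\langle y,As'\rangle\le\ell-2j,\qquad|\langle y,\cdot\rangle|\le1\ \text{ on }P. \tag{5.2}$$

Hence the translates $As+jP$, $s\in\mathcal F$, have disjoint interiors. They lie in $(\ell+j)P$, so $|\mathcal F|\le(1+\ell/j)^n$. With (5.1), this is the first bound in (2.2).

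For the second bound, cover $P$ as in (T1) of Section 8, with $\theta=j/(2\ell)$. Suppose that one body $z+M$ of the covering contains both $As/\ell$ and $As'/\ell$. Take $y$ as in (5.2), and put $h=\max_M\langle y,\cdot\rangle$. Then

$$\langle y,z\rangle+h\ge1,\qquad\langle y,z\rangle+2h\le1+\theta,$$

so $h\le\theta$. Since $M=-M$, it follows that $\langle y,As'/\ell\rangle\ge1-2\theta=1-j/\ell$. This contradicts (5.2).

Each body therefore contains at most one of the points $As/\ell$, $s\in\mathcal F$. So $|\mathcal F|\le C^n(2\ell/j)^{n/2}$, and (5.1) completes the proof. $\square$

## 6. ANALYSIS OF THE CONSTRUCTION

We prove Theorem 2.2. We may assume that $\kappa\ge1/5$. Indeed, $\kappa\le1/5$ means $\lambda\ge5kL$, while $|\Sigma_k|\le(2eN/k)^k<e^{5kL}$. The matrix obtained for $\kappa=1/5$ therefore has deficit zero, and it serves for all smaller $\kappa$.

Fix an integer $B\ge25$, and put $\beta=1/(4B)$ and $\Gamma=8\beta^{-4}$. In this section $C,c_1,c_2,d_0$ are positive constants depending only on $B$.

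**6.1. The Ensemble.** Let $d\ge d_0$ be an integer, to be chosen in §6.3. Put

$$q_0=\lceil e^{\beta^2d}\rceil,\qquad q=B^d,\qquad H_t=d(\beta^2+t\log B).$$

Then $e^{H_t}\le q_0q^t\le2e^{H_t}$. Let $T\ge0$ be the least integer with $H_T\ge L$.

Index the columns by words $w=(w_0,\dots,w_T)\in[kq_0]\times[q]^T$. There are at least $N$ words, so by (F3) it suffices to treat this index set. A *node of level $t$* is a prefix $w|_t=(w_0,\dots,w_t)$.

A maximal $4\beta$-separated subset of the unit ball of $\mathbb R^d$ has at least $(4\beta)^{-d}=q$ points. Choose $p_1,\dots,p_q$ from such a set, and define

$$\xi(w)=\sum_{t=1}^T\beta^tp_{w_t},\qquad u(w)=\big(\xi(w),\sqrt{1-|\xi(w)|^2}\big)\in\mathbb R^{d+1}.$$

Then $|\xi(w)|\le2\beta$ and $|u(w)|=1$. If $w$ and $w'$ first differ in position $t\ge1$, then

$$|\xi(w)-\xi(w')|\ge4\beta^{t+1}-\frac{2\beta^{t+1}}{1-\beta}\ge\beta^{t+1}.$$

Consequently

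$$0\le\langle u(w),u(w')\rangle\le1-\tfrac12\beta^{2t+2}. \tag{6.1}$$

Put $\omega_0=1$ and $\omega_t=2^{-t}\beta^{2t+5}$ for $t\ge1$. Define a linear map $\Psi$ with one block in $\mathbb R^{d+1}$ for each node. For a node $v$ of level $t$,

$$(\Psi z)_v=\omega_t\sum_{w:\ w|_t=v}z_w\,u(w).$$

The blocks of level $T$ show that $\Psi$ is injective. Our matrix is $A=G\Psi$, where $G$ has $n$ rows and independent standard normal entries.

**6.2. Recovery on Spread Supports.** For a set $S$ of $k$ words, let $X_t$ be $k$ minus the number of distinct level-$t$ prefixes of words in $S$. Call $S$ *spread* if

$$X_t<c_1k\,\Gamma^{-t}\qquad(0\le t<T).$$

**Lemma 6.1.** *Let $c_1$ be small enough and $d_0$ large enough. If $s$ has spread support, then the cone $\Psi D_s$ has Gaussian width at most $(1+23\beta)\sqrt{dk}$.*

**Proof.** Let $g=(g_v)$ be a standard Gaussian vector in the target space of $\Psi$, and put $\alpha=20\beta\sqrt d$. We construct $h=h(g)$ with

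$$(\Psi^Th)_x=\alpha s_x\quad(x\in S),\qquad\|\Psi^Th\|_\infty\le\alpha. \tag{6.2}$$

Such an $h$ satisfies $\langle h,\Psi z\rangle\le0$ for all $z\in D_s$. The width is then at most $\mathcal E|g-h|$.

*Truncation.* At level $0$, let $\tilde g_v$ be the point nearest to $g_v$ in the set

$$\{(g',g'')\in\mathbb R^d\times\mathbb R:\ |g'|\le4\sqrt d,\ |g''|\le2\beta\sqrt d\}.$$

At level $t\ge1$, let $\tilde g_v$ be the nearest point in the centered ball of radius $R_t=2^t\sqrt d/\beta$.

Gaussian tail bounds show that $\mathcal E|g_v-\tilde g_v|^2$ is at most $6e^{-2\beta^2d}$ at level $0$, and at most $2e^{-R_t^2/8}$ at level $t\ge1$. Level $t$ has at most $2ke^{H_t}$ nodes, and $H_t\le R_t^2/16$ for $t\ge1$. Summing gives $\mathcal E|g-\tilde g|^2\le k$ for $d\ge d_0$. Moreover, for every word $w$ and every $t\ge1$,

$$|\langle\tilde g_{w|_0},u(w)\rangle|\le10\beta\sqrt d,\qquad\sum_{i\ge t}\omega_i|\tilde g_{w|_i}|\le2\beta^{2t+4}\sqrt d. \tag{6.3}$$

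*Definition of $h$.* For $x\in S$, let $t(x)$ be the least $t$ such that no other word of $S$ has the prefix $x|_t$. Set $h_{x|_t}=0$ for $t<t(x)$, and set

$$h_{x|_{t(x)}}=\omega_{t(x)}^{-1}\Big(\alpha s_xu(x)-\sum_{i>t(x)}\omega_i\tilde g_{x|_i}\Big).$$

These assignments are consistent: nodes of the first kind are prefixes of at least two words of $S$, and nodes of the second kind of exactly one. Call all these nodes *modified*. At every other node set $h_v=\tilde g_v$.

*Verification of (6.2).* We have $(\Psi^Th)_w=\langle u(w),\sum_t\omega_th_{w|_t}\rangle$. There are three cases.

- If $w=x\in S$, the sum equals $\alpha s_xu(x)$, so the value is $\alpha s_x$.
- Suppose that $w\notin S$ extends $x|_{t(x)}$ for some $x\in S$, and first differs from $x$ in position $t>t(x)$. By (6.1) and (6.3),
$$|(\Psi^Th)_w|\le\alpha\big(1-\tfrac12\beta^{2t+2}\big)+4\beta^{2t+4}\sqrt d\le\alpha.$$
- Otherwise every $h_{w|_t}$ equals $0$ or $\tilde g_{w|_t}$. Then (6.3) gives $|(\Psi^Th)_w|\le(10\beta+2\beta^6)\sqrt d\le\alpha$.

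*The distance from $\tilde g$ to $h$.* At most $k$ nodes of level $0$ are modified. Restricted to those nodes, $\tilde g$ has expected norm at most $\sqrt{k(d+1)}$, and $h$ has norm at most $21\beta\sqrt{dk}$.

Now consider a word $x$ with $t(x)=t+1\ge1$. We have $|h_{x|_{t+1}}|\le21\beta\sqrt d/\omega_{t+1}$, and $|\tilde g_{x|_i}|\le R_i$ for $i\ge1$. So the modified nodes of positive level along $x$ contribute at most $Cd(\Gamma/2)^t$ to $|h-\tilde g|^2$. At most $2X_t$ words have $t(x)=t+1$. As $S$ is spread, the total contribution of the positive levels is at most

$$\sum_{t\ge0}2c_1k\,\Gamma^{-t}\cdot Cd(\Gamma/2)^t=4c_1Cdk\le\beta^2dk,$$

once $c_1$ is small. Altogether, for $d\ge d_0$,

$$\mathcal E|g-h|\le\sqrt k+\sqrt{k(d+1)}+22\beta\sqrt{dk}\le(1+23\beta)\sqrt{dk}.\qquad\square$$

**6.3. Most Supports Are Spread.** Put $c_2=c_1\beta^2/\log B$. Let $m$ be the largest nonnegative integer with $(2\Gamma)^m\le c_2\kappa$, or $m=0$ if there is none. Choose $d$ to be the least integer $d\ge d_0$ with

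$$(1-\beta)H_m\ge L_*. \tag{6.4}$$

**Lemma 6.2.** *If $d_0$ is large enough, a uniformly random set of $k$ words is spread with probability at least $1-\epsilon/2$.*

**Proof.** Draw the words one at a time without replacement. Given the earlier draws, the next word repeats an earlier level-$t$ prefix with probability at most $k/(kq_0q^t)\le e^{-H_t}$. The number of such repeats is $X_t$. With $j_t=\lceil c_1k\Gamma^{-t}\rceil$, we get

$$\operatorname{Prob}\{X_t\ge j_t\}\le\binom k{j_t}e^{-j_tH_t}\le\Big(\frac{e\Gamma^t}{c_1}e^{-H_t}\Big)^{j_t}\le2^{-t-2}e^{-(1-\beta)H_tj_t}.$$

The last step uses $e\Gamma^t/c_1\le2^{-t-2}e^{\beta H_t}$, which holds for all $t\ge0$ when $d\ge d_0$. It remains to show that $(1-\beta)H_tj_t\ge\lambda$ for every $t<T$.

Suppose that $t<m$. Since $H_t\ge H_0\ge2^{-m}H_m\beta^2/\log B$, inequality (6.4) gives

$$(1-\beta)H_tj_t\ge c_2kL_*(2\Gamma)^{-m}\ge kL_*/\kappa=\lambda.$$

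Suppose that $m\le t<T$. Then $L_*\le H_t<L$, which forces $L_*=\lambda$. Now (6.4) and $j_t\ge1$ give the claim. $\square$

**6.4. Proof of Theorem 2.2.** Take

$$n=1+\Big\lceil\big((1+23\beta)\sqrt{dk}+2\sqrt\lambda\big)^2\Big\rceil.$$

By (F1), Lemma 6.1 and (T2), each pattern with spread support fails with probability at most $e^{-2\lambda}\le\epsilon/2$. Together with Lemma 6.2, this gives $\mathcal E\Delta_k(G\Psi)\le\epsilon$. Hence

$$n^*\le n\le2+(1+\beta)(1+23\beta)^2dk+4(1+1/\beta)\lambda. \tag{6.5}$$

To estimate $d$, put

$$Y=\beta^2+m\log B,\qquad a_B=\frac{\log(2\Gamma)}{\log B}=4+\frac{12\log2}{\log B}.$$

Since $(2\Gamma)^{m+1}>c_2\kappa$, we have $b\le a_BY+C$. As $Y\ge\beta^2$, this implies first $1/Y\le C/b$, and then $1/Y\le a_B/b+C/b^2$. Therefore

$$d\le d_0+1+\frac{L_*}{1-\beta}\Big(\frac{a_B}b+\frac C{b^2}\Big).$$

Also $\lambda=kL_*/\kappa\le CkL_*/b^2$, because $\kappa\ge1/5$. Substitute these two bounds in (6.5). The coefficient of $kL_*/b$ tends to $4$ as $B\to\infty$, which proves (2.3). $\square$

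## 7. ANALYSIS OF THE STRONG CONVERSE

We prove Theorem 2.3. Put $\beta=\eta/32$, and let $Q$ be a large integer. Set $c=\beta\min\{c_0,1/(6Q)\}$, with $c_0$ from (T3). Suppose, for a contradiction, that $p=1-\Delta_k(A)>8e^{-ck}$.

By (F3) and (F1) we may assume that $N=Qk$ and $\operatorname{rank}A=n\ge k$. Since $p\le1$, we have $k>1/\beta$. Define

$$r=\lceil\beta k\rceil\le2\beta k,\qquad\ell=k-r,\qquad d=k-2r,\qquad m=\frac r{4N}.$$

The choice of $c$ gives

$$\log(2/p)\le r/(6Q),\qquad2e^{-c_0r}\le p/4,\qquad p/4\ge e^{-k}. \tag{7.1}$$

Invertible row operations do not affect recovery. By John's theorem we may therefore assume that $P$ lies between the centered Euclidean balls of radii $n^{-1/2}$ and $1$. Then $|a_i|\le1$ for all $i$, and every certificate has $|y|\le\sqrt n$.

**7.1. Certificates with a Margin.** A typical unused column can be added to a pattern with either sign. Averaging the resulting certificates keeps their values at that column away from $\pm1$.

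**Lemma 7.1.** *At least a fraction $p/2$ of the patterns $s\in\Sigma_\ell$ have a certificate $y_s$ and an index set $U_s$ such that*

$$|U_s|\le2k,\qquad|\langle y_s,a_i\rangle|\le1-m\quad(i\notin U_s).$$

**Proof.** Given $s$, let $t$ be a uniform $r$-pattern supported outside $S$. Let $R$ be the event that $s+t$ is recovered. For at least a fraction $p/2$ of the patterns $s$, we have $\operatorname{Prob}(R)\ge p/2$. Fix such an $s$. Choose a certificate for each recovered $s+t$, and let $y_s$ be their mean conditional on $R$. It is a certificate for $s$.

For $i\notin S$ and $\sigma=\pm1$, the event $\{t_i=\sigma\}$ has probability $\pi=r/(2(N-\ell))$. Call $(i,\sigma)$ *exceptional* if $\operatorname{Prob}\{t_i=\sigma\mid R\}<\pi/4$. Let $J$ be the number of exceptional pairs, and let $X$ count those with $t_i=\sigma$.

Average first over the signs of $t$, and then over its support using Maclaurin's inequality. This gives

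$$\mathcal Ee^{-X}\le\Big(1-\frac{(1-1/e)J}{2(N-\ell)}\Big)^r\le e^{-(1-1/e)\pi J}.$$

Jensen's inequality, applied conditionally on $R$, gives $\mathcal Ee^{-X}\ge(p/2)e^{-\pi J/4}$. Thus $\pi J\le3\log(2/p)\le r/(2Q)$, and so $J\le k$.

Let $U_s$ consist of $S$ and the indices that occur in exceptional pairs. For $i\notin U_s$, the averaged certificates take each of the values $\pm1$ at $a_i$ with conditional probability at least $\pi/4$. Hence $|\langle y_s,a_i\rangle|\le1-\pi/2\le1-m$. $\square$

**7.2. Faces with Large Volume.**

**Lemma 7.2.** *There is a family $\mathcal G$, comprising at least a fraction $p/4$ of $\Sigma_\ell$, whose members satisfy Lemma 7.1 and have a subset $I_s\subset S$ of size $d$ with*

$$\det(A_{I_s}^TA_{I_s})\ge2^{-k}(\beta/12)^k.$$

**Proof.** Put $\gamma=\frac12\sqrt{r/n}$, so that $\gamma^2\ge\beta/12$. Suppose that $A_S$ has at least $r$ singular values below $\gamma$. Let $\Pi$ be the projection onto $r$ corresponding right singular vectors, chosen depending only on $S$. Any pattern $s$ on $S$ with a certificate $y$ satisfies

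$$|\Pi s_S|=|\Pi A_S^Ty|\le\gamma\sqrt n=\sqrt r/2.$$

By (T3) and (7.1), such patterns form at most a fraction $p/4$ of $\Sigma_\ell$. Remove them from the family of Lemma 7.1.

For each remaining pattern, $A_S$ has at least $d=\ell-r$ singular values that are at least $\gamma$. The principal $d\times d$ minors of $A_S^TA_S$ therefore sum to at least $\gamma^{2d}$. There are at most $2^k$ of them, so one has the required size. $\square$

**7.3. Proof of Theorem 2.3.** Below, $C$ denotes absolute constants. Put $\tau^2=mr/n$, so that $\beta^2/(12Q)\le\tau^2\le1$. For $s\in\mathcal G$, let $\Omega_s$ be the set of points

$$y_s+Ax+v,$$

where $x$ and $v$ range as follows.

- For $i\in I_s$ we have $s_ix_i\in[1,2]$, and for all other $i$ we have $x_i=s_i$.
- The vector $v$ lies in a fixed centered cube of side $2\tau$ in the orthogonal complement of the range of $A_{I_s}$.

*Each set is large.* By Lemma 7.2 and $n\le3k$,

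$$\operatorname{vol}\Omega_s=\det(A_{I_s}^TA_{I_s})^{1/2}(2\tau)^{n-d}\ge\beta^{Ck}Q^{-(n-d)/2}. \tag{7.2}$$

*Few sets overlap.* Suppose that $y_s+Ax+v=y_{s'}+Ax'+v'$ lies in $\Omega_s\cap\Omega_{s'}$. Using $4\langle z,z'\rangle\le|z+z'|^2$, we obtain

$$\langle y_s-y_{s'},Ax-Ax'\rangle\le\tfrac14|v-v'|^2\le\tau^2n=mr.$$

The left side equals

$$\big(\|x\|_1-\langle y_{s'},Ax\rangle\big)+\big(\|x'\|_1-\langle y_s,Ax'\rangle\big).$$

The first term is nonnegative. The second is at least $m|S'\setminus U_s|$, by Lemma 7.1. Hence $|S'\cap U_s|\ge\ell-r=d$. For fixed $s$, the fraction of $s'\in\Sigma_\ell$ with this property is at most $\binom\ell d(2k/N)^d$. So no point belongs to more than

$$4^kQ^{-d}\,|\Sigma_\ell| \tag{7.3}$$

of the sets $\Omega_s$.

*The union is small.* We use Maurey's sampling argument. A point of $P$ is the mean of a distribution on $\{\pm a_i\}$, and the average of $r$ independent samples has mean squared error at most $1/r$. So every point of $P$ lies within $r^{-1/2}$ of one of at most

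$$\binom{2N+r-1}r\le(3eQ/\beta)^r$$

such averages.

Now $Ax\in2kP$ and $|y_s+v|\le2\sqrt n$. The union of the $\Omega_s$ is therefore covered by at most $(3eQ/\beta)^r$ balls of radius $2k/\sqrt r+2\sqrt n\le4\sqrt{n/\beta}$. Each ball has volume at most $(17/\sqrt\beta)^n$. Thus

$$\operatorname{vol}\bigcup_{s\in\mathcal G}\Omega_s\le\beta^{-Ck}Q^r. \tag{7.4}$$

*Conclusion.* By (7.1), $|\mathcal G|\ge e^{-k}|\Sigma_\ell|$. Sum (7.2) over $\mathcal G$, and compare with the product of (7.3) and (7.4). This gives

$$Q^{(3d-n)/2-r}\le\beta^{-Ck}.$$

The exponent on the left equals $(3k-n)/2-4r$, which is at least $\eta k/2-8\beta k=\eta k/4$. Hence $Q\le(32/\eta)^{4C/\eta}$. Any larger $Q$ gives a contradiction. $\square$

## 8. APPENDIX: QUOTED RESULTS

Besides John's theorem and standard Gaussian tail bounds, we use the following.

**(T1)** *Economical coverings* (Arya, da Fonseca and Mount [1]). There is an absolute constant $C$ with the following property. If $P=-P$ is a convex body in $\mathbb R^n$ and $0<\theta\le1$, then $P$ is covered by at most $C^n\theta^{-(n-1)/2}$ convex bodies $z+M$, each satisfying $M=-M$ and $z+2M\subset(1+\theta)P$.

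This result is used only for the second bound in (2.2). Theorem 4.1(a) and Theorem 2.3 do not depend on it.

**(T2)** *Escape through a mesh* (Gordon [12]; see [4, Corollary 3.3]). The Gaussian width of a closed cone $D$ is $W=\mathcal E\sup\{\langle g,v\rangle:v\in D,\ |v|=1\}$, where $g$ is standard Gaussian. Let $G$ be a standard Gaussian matrix with $n$ rows. If $a\ge0$ and $\sqrt{n-1}\ge W+a$, then

$$\operatorname{Prob}\{\ker G\cap D\ne\{0\}\}\le e^{-a^2/2}.$$

**(T3)** *A case of the Hanson–Wright inequality* [17]. There is an absolute $c_0>0$ with the following property. If $\Pi$ is an orthogonal projection of rank $r$ and $\varepsilon$ is a vector of independent uniform signs, then

$$\operatorname{Prob}\{|\Pi\varepsilon|\le\sqrt r/2\}\le2e^{-c_0r}.$$

## REFERENCES

[1] S. Arya, G. D. da Fonseca and D. M. Mount, *Economical convex coverings and applications*, SIAM J. Comput. **53** (2024).

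[2] A. Barvinok, S. J. Lee and I. Novik, *Centrally symmetric polytopes with many faces*, Israel J. Math. **195** (2013).

[3] A. Barvinok and I. Novik, *A centrally symmetric version of the cyclic polytope*, Discrete Comput. Geom. **39** (2008), 76–99.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math. **12** (2012), 805–849.

[5] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, *Lower bounds for sparse recovery*, Proc. SODA (2010).

[6] D. L. Donoho, *Neighborly polytopes and sparse solutions of underdetermined linear equations*, Tech. report, Stanford University, 2005.

[7] D. L. Donoho and J. Tanner, *Sparse nonnegative solutions of underdetermined linear equations by linear programming*, Proc. Natl. Acad. Sci. USA **102** (2005), 9446–9451.

[8] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. **22** (2009), 1–53.

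[9] D. L. Donoho and J. Tanner, *Exponential bounds implying construction of compressed sensing matrices, error-correcting codes, and neighborly polytopes by random sampling*, IEEE Trans. Inform. Theory **56** (2010).

[10] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.

[11] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity **26** (2010), 629–640.

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317** (1988), 84–106.

[13] N. Linial and I. Novik, *How neighborly can a centrally symmetric polytope be?*, Discrete Comput. Geom. **36** (2006), 273–281.

[14] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

[15] I. Novik, *A tale of centrally symmetric polytopes and spheres*, arXiv:1711.09310.

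[16] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61** (2008), 1025–1045.

[17] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18** (2013), no. 82.

[18] M. Stojnic, *Various thresholds for $\ell_1$-optimization in compressed sensing*, arXiv:0907.3666.
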